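# The minimal deviation term in bootstrap penalization for classification

Claude

*Autonomous unpublished manuscript*

**Abstract** In binary classification, the Rademacher and bootstrap penalties of Fromont (2007) add a deviation term $3\sqrt{x_m/(2n)}$ to a resampling estimate of the complexity of each model. We determine how far this term can be reduced for i.i.d. centered weights, Efron's bootstrap and the i.i.d. weighted bootstrap with finite variance. Up to $O(n^{-1/2})$, the smallest term compatible with the oracle inequality is $\delta(x_m/n)$, where $\delta(y)\le\sqrt{y/2}$ is the largest gap between two Bernoulli parameters at Kullback divergence at most $y$. In particular, the constant 3 can be replaced by 1, and no classification rule achieves a smaller one. The lower bounds are attained because of an exact comparison. For i.i.d. weights and any model whose classifiers all have error at least $p$, the smallest empirical error plus the resampling term obeys the lower-tail Chernoff bound of a single classifier with error $p$. We also obtain a Bernstein type version for excess losses.

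**Keywords** Model selection · Classification · Bootstrap penalty · Exponential inequality · Lower bound

## 1 Introduction

We observe a sample $\xi=(\xi_1,\dots,\xi_n)$ of independent copies $\xi_i=(X_i,Y_i)$ of a pair $(X,Y)$, whose law $P$ on $\mathcal X\times\{0,1\}$ is unknown. A classifier $t:\mathcal X\to\{0,1\}$ is judged by its excess risk
$$l(s,t)=\mathbb P[t(X)\ne Y]-\mathbb P[s(X)\neq Y],$$
where $s$ is the Bayes classifier. Given models $S_m$, $m\in\mathcal M$, penalization methods minimize the empirical error $\gamma_n(t)$ plus a penalty attached to the model containing $t$.

Koltchinskii (2001) and Bartlett et al. (2002) computed such penalties from the data by means of random signs. Fromont (2007) extended their construction to symmetric and to bootstrap weights $Z_1,\dots,Z_n$. In both cases her penalty can be written
$$\mathrm{pen}(m)=\hat R_m+3\sqrt{\frac{x_m}{2n}},\qquad \hat R_m=\frac1{n\,\mathbb E[Z_1^+]}\,\mathbb E\Big[\sup_{t\in S_m}\sum_{i=1}^nZ_i\mathbb I_{t(X_i)\ne Y_i}\,\Big|\,\xi\Big],\tag{1}$$
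where $\sum_me^{-x_m}\le\Sigma$. Up to the optimization error, the selected rule $\tilde s$ satisfies
$$\mathbb E[l(s,\tilde s)]\le\inf_{m}\Big\{\inf_{t\in S_m}l(s,t)+\mathbb E[\mathrm{pen}(m)]\Big\}+\frac K{\sqrt n},\tag{2}$$
with $K$ proportional to $\Sigma$.

There are two constants in (1). Arlot (2007) observed that the normalization $1/\mathbb E[Z_1^+]$ is tight in general. We study the other one. The value 3 comes from McDiarmid's inequality, which charges 1 for the fluctuations of the empirical process and 2 for those of $\hat R_m$. The same value appears in the textbook bound (Mohri et al., 2018, Theorem 3.3).

The best refinements that we know also treat the two fluctuations separately. Consider Rademacher weights and functions with range of length $b$ and variance at most $v$. Bartlett et al. (2005, Theorem 2.1) bound the supremum of the empirical process, with probability at least $1-2e^{-x}$, by
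$$\inf_{0<\alpha<1}\Big\{\frac{1+\alpha}{1-\alpha}\hat R+\sqrt{\frac{2vx}n}+b\Big(\frac13+\frac1\alpha+\frac{1+\alpha}{2\alpha(1-\alpha)}\Big)\frac xn\Big\},\tag{3}$$
where $\hat R$ is normalized as in (1). The proof uses the self-bounding property of $\hat R$. Oneto et al. (2013) also exploit this property, and Maillard and Saumard (2026) extend it to exchangeable weights.

Such results already give a leading constant close to 1 when $\hat R$ and $x/n$ are small. However, they leave a surcharge of order $\sqrt{\hat Rx/n}+x/n$. For rich models, this is as large as the deviation term itself. In localized bounds, where $\hat R$, $v$ and $x/n$ can be comparable, it is as large as the whole bound.

We show that classification requires no such surcharge. We first prove lower bounds on the deviation term, using models with one classifier each and a classical change of measure. The main work is to show that these models are the worst ones: up to $O(n^{-1/2})$, the same term suffices for arbitrary models. For this we do not concentrate the supremum and its estimate separately. We use the fact that the unnormalized penalized error increases with the sample and dominates a leave-one-out error.

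Section 2 states the lower bounds and the matching oracle inequality. Section 3 contains the exponential inequalities, and Section 4 the proofs of the two theorems. Section 5 lists the remaining questions. Two auxiliary lemmas are proved in the Appendix.

## 2 Model selection

All classes of functions and collections of models are nonempty and at most countable. For $u,p\in[0,1]$ and $y\ge0$, set
$$\mathrm{kl}(u,p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p},$$
$$\delta(y)=\max\{p-u:\ 0\le u\le p\le1,\ \mathrm{kl}(u,p)\le y\}.$$
The maximum exists because kl is lower semicontinuous. The function $\delta$ inverts the sharp form of Pinsker's inequality (see Fedotov et al., 2003). We have $\delta(y)\le\sqrt{y/2}$ for all $y$, and $\delta(y)\sim\sqrt{y/2}$ as $y\to0$.

### 2.1 Lower bounds

Fix $x>0$ and let $M=\lceil e^x\rceil$. Take $\mathcal X=\{0,1\}^{M+1}$, let $t_0,\dots,t_M$ be the coordinate maps, and put $S_m=\{t_m\}$. With $x_0=0$ and $x_1=\dots=x_M=x$, one may take $\Sigma=3$. Since the weights $Z_i$ are centered, $\hat R_m=0$ for every $m$.

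**Theorem 1.** *In this example, the following statements hold for every $n\ge1$.*

*(a) Let $a\ge0$, and suppose that $\mathrm{pen}(m)-\mathrm{pen}(0)\le a$ for $1\le m\le M$. Let $\tilde s=t_{\hat m}$, where $\hat m$ minimizes $\gamma_n(t_m)+\mathrm{pen}(m)$. There is a law $P$ for which*
$$\mathbb E[l(s,\tilde s)]\ge l(s,t_0)+\frac38\Big(\delta\Big(\frac xn\Big)-a-\frac3{\sqrt n}\Big).$$

*(b) For every selection rule $\hat m$ and every $\zeta>0$, there is a law $P$ for which, with probability at least $1-2e^{-\zeta}$,*
$$l(s,t_{\hat m})\ge\min_ml(s,t_m)+\delta\Big(\frac xn\Big)-\sqrt{\frac\zeta{2n}}.$$

*(c) Suppose that $x\le n$ and $\zeta\ge\log2$. For every classification rule $\hat s$, with values in the models or not, there is a law $P$ with $s\in\{t_1,\dots,t_M\}$ for which*
$$\mathbb E[l(s,\hat s)]\ge\Big(\sqrt{\frac x{2(n+x)}}-\sqrt{\frac\zeta{2n}}\Big)\big(1-\sqrt2e^{-\zeta/2}\big).$$

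**Comments:**

(i) Consider a penalty $C\hat R_m+\varphi_n(x_m)$, with any constant $C$ and any $\varphi_n\ge0$ such that $\varphi_n(0)=0$. If (2) holds for all laws and all collections with $\Sigma=3$, then (a) gives
$$\varphi_n(x)\ge\delta(x/n)-\frac{3+8K/3}{\sqrt n}\qquad\text{for all }x>0.$$

(ii) Let $x\to\infty$ with $x=o(n)$, and take $\zeta=\log x$. The bound in (c) is then $(1-o(1))\sqrt{x/(2n)}$. Hence no method achieves the right-hand side of (2), for all laws and collections, when 3 is replaced by a constant smaller than 1.

### 2.2 A penalty which attains the lower bounds

We consider three families of weights, always independent of $\xi$. Each comes with a constant $\kappa$.

- **(I)** The $Z_i$ are i.i.d., integrable, centered and not almost surely zero. Here $\kappa=0$.
- **(E)** Efron's bootstrap: $n\ge2$ and $Z_i=1-W_{n,i}$, with $W_n$ multinomial with parameters $(n,n^{-1},\dots,n^{-1})$. Here $\kappa=e$.
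- **(B)** The i.i.d. weighted bootstrap: $n\ge2$ and $Z_i=1-V_i/\overline{V_n}$. The $V_i$ are i.i.d., positive and nonconstant, with finite variance and empirical mean $\overline{V_n}$. Here $\kappa=\sqrt{\mathrm{Var}[V_1]}/\mathbb E[(V_1-\mathbb E[V_1])^+]$.

Given a tolerance $\rho_n\ge0$, let $\hat m$ and $\tilde s\in S_{\hat m}$ satisfy
$$\gamma_n(\tilde s)+\mathrm{pen}(\hat m)\le\inf_{m}\inf_{t\in S_m}\{\gamma_n(t)+\mathrm{pen}(m)\}+\rho_n.\tag{4}$$

**Theorem 2.** *Let the weights be of type (I), (E) or (B). Consider any models $S_m$ and numbers $x_m\ge0$ with $\sum_me^{-x_m}\le\Sigma$. If*
$$\mathrm{pen}(m)\ge\hat R_m+\delta(x_m/n)\quad\text{for all }m,$$
*then*
$$\mathbb E[l(s,\tilde s)]\le\inf_m\Big\{\inf_{t\in S_m}l(s,t)+\mathbb E[\mathrm{pen}(m)]\Big\}+\frac{1+\kappa}{\sqrt n}+\frac\Sigma2\sqrt{\frac\pi{2n}}+\rho_n.$$
*Moreover, for each $m$, $t\in S_m$ and $\zeta>0$, with probability at least $1-(\Sigma+1)e^{-\zeta}$,*
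$$l(s,\tilde s)\le l(s,t)+\mathrm{pen}(m)+\frac{1+\kappa}{\sqrt n}+\sqrt{\frac{2\zeta}n}+\rho_n.$$

**Comments:**

(i) The theorem applies to $\mathrm{pen}(m)=\hat R_m+\sqrt{x_m/(2n)}$, which is (1) with 1 in place of 3. There is no condition on the complexity of the models or on the size of $x_m$.

(ii) The first bound matches Theorem 1(a), and the second matches Theorem 1(b) at any fixed confidence level. In both cases the gap is $O(n^{-1/2})$, uniformly in $x$.

## 3 Exponential inequalities

In this section, $\xi_1,\xi_2,\dots$ are i.i.d. with law $P$ on a measurable space $\Xi$, and $P_n$ is the empirical measure of the first $n$ of them. For a class $\mathcal F$ of measurable functions from $\Xi$ to $[-1,1]$, let
$$\hat R(\mathcal F)=\frac1{n\mu}\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{i=1}^nZ_if(\xi_i)\,\Big|\,\xi\Big],\qquad\mu=\mathbb E[Z_1^+]=\mathbb E[Z_1^-].$$
This quantity is nonnegative and increases with $\mathcal F$. By monotone convergence, it therefore suffices to prove Propositions 1 and 2 for finite classes.

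### 3.1 A binomial comparison

Let the weights be of type (I). A *configuration* $\eta=\{z_1,\dots,z_k\}$ is a finite multiset of points of $\Xi$. We write $\eta+z$ and $\eta-z$ for the addition and removal of one point, and we set
$$\eta f=\sum_{i=1}^kf(z_i),\qquad\Psi(\eta)=\frac1\mu\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{i=1}^kZ_if(z_i)\Big].$$
For $\eta_k=\{\xi_1,\dots,\xi_k\}$, we have $\Psi(\eta_n)=n\hat R(\mathcal F)$.

The next lemma reads the negative weights as a training sample and the positive weights as a test sample. This idea underlies the usual symmetrization arguments (see Tolstikhin et al., 2015, for a split-sample form). We use it before taking any expectation over the data.

**Lemma 1.** *One has $\Psi(\eta+z)\ge\Psi(\eta)$. Moreover, let $\mathcal F$ be finite and let $\beta$ be a linear functional on its span. There are functions $g_\eta$ in the convex hull of $\mathcal F$, depending measurably on $\eta$, such that for every $\eta$,*
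$$\max_{f\in\mathcal F}\{\beta(f)-\eta f\}-\Psi(\eta)\le\beta(g_\eta)-\sum_{z\in\eta}g_{\eta-z}(z).\tag{5}$$

**Proof:** The first claim is Jensen's inequality applied to the weight of $z$, which is centered and independent of the others.

For the second, order $\mathcal F$. Let $f_Z$ be the first maximizer of $\beta(f)-\mu^{-1}\sum_iZ_i^-f(z_i)$, and put $g_\eta=\mathbb E[f_Z]$. This does not depend on the numbering of the points. Since $\mathbb E[Z_i^-]=\mu$,
$$\max_f\{\beta(f)-\eta f\}\le\beta(g_\eta)-\frac1\mu\sum_i\mathbb E[Z_i^-f_Z(z_i)].$$
Evaluating the supremum in $\Psi$ at $f_Z$ gives
$$\Psi(\eta)\ge\frac1\mu\sum_i\mathbb E[Z_i^+f_Z(z_i)]-\frac1\mu\sum_i\mathbb E[Z_i^-f_Z(z_i)].$$
On $\{Z_i>0\}$, the function $f_Z$ equals the maximizer computed from $\eta-z_i$ and the other weights. That maximizer is independent of $Z_i$. Hence $\mathbb E[Z_i^+f_Z(z_i)]=\mu\,g_{\eta-z_i}(z_i)$, and (5) follows by subtraction. □

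**Proposition 1.** *Let the weights be of type (I). Suppose that every $f\in\mathcal F$ has values in $[0,1]$ and satisfies $Pf\ge p$, where $p\in[0,1]$. Then for all $\lambda\ge0$,*
$$\mathbb E\Big[\exp\Big(-\lambda n\big(\inf_{f\in\mathcal F}P_nf+\hat R(\mathcal F)\big)\Big)\Big]\le(1-p+pe^{-\lambda})^n.\tag{6}$$
*Consequently, for $0\le u\le p$,*
$$\mathbb P\Big[\inf_{f\in\mathcal F}P_nf+\hat R(\mathcal F)\le u\Big]\le e^{-n\,\mathrm{kl}(u,p)}.$$

**Proof:** Let $\mathcal F$ be finite, and put
$$U_k=\min_f\eta_kf+\Psi(\eta_k),\qquad H_k(\lambda)=\mathbb E\big[e^{\lambda(k-U_k)}\big].$$
The functions are nonnegative, so Lemma 1 gives $U_k\ge U_{k-1}$. With $\beta=0$, it also gives
$$k-U_k\le\sum_{i=1}^k\big(1-g_{\eta_k-\xi_i}(\xi_i)\big).$$
We use in turn exchangeability, the monotonicity of $U_k$, and the bound $Pg_{\eta_{k-1}}\ge p$:
$$\begin{aligned}H_k'(\lambda)&\le k\,\mathbb E\big[(1-g_{\eta_{k-1}}(\xi_k))\,e^{\lambda(k-U_k)}\big]\\&\le ke^\lambda\,\mathbb E\big[(1-g_{\eta_{k-1}}(\xi_k))\,e^{\lambda(k-1-U_{k-1})}\big]\\&\le k(1-p)e^\lambda H_{k-1}(\lambda).\end{aligned}$$
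Since $H_0\equiv1$ and $H_k(0)=1$, induction yields $H_k(\lambda)\le(p+(1-p)e^\lambda)^k$. For $k=n$ this is (6). The tail bound follows by Chernoff's method. □

**Comments:**

(i) Equality holds in (6) when $\mathcal F$ consists of one indicator with mean $p$.

(ii) Equality is also approached with a penalty of any size between 0 and $p$. Take $B\subset A$ with $P(A)=p$, and split $B$ into many cells of small probability. Let $\mathcal F$ consist of the indicators of $A$ with at most $n$ cells removed. When no cell contains two observations, $\inf_fP_nf=P_n(A\setminus B)$ and $\hat R(\mathcal F)=P_n(B)$. Their sum is $P_n(A)$, and $\inf_fPf\to p$ as the cells shrink.

(iii) The differential inequality is of the kind used by Janson (1990) and in size-bias arguments (Ghosh and Goldstein, 2011). Lemma 1 makes it available for a penalized supremum.

### 3.2 An exact inequality for Poisson samples

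To let $Pf$ vary over the class, we randomize the sample size. We also allow signs, under the following condition.

**(S)** There is a measurable partition $\Xi=\Xi_+\cup\Xi_-$ such that every $f\in\mathcal F$ maps $\Xi_+$ to $[0,1]$ and $\Xi_-$ to $[-1,0]$.

Excess classification losses with respect to a fixed classifier satisfy (S): take for $\Xi_+$ the set of pairs which that classifier labels correctly.

**Proposition 2.** *Let the weights be of type (I), and assume (S). Let $N$ be Poisson with mean $\theta>0$, independent of the $\xi_i$. For all $\lambda>0$,*
$$\mathbb E\Big[\exp\Big(\sup_{f\in\mathcal F}\big\{\theta(1-e^{-\lambda})Pf^+-\theta(e^\lambda-1)Pf^--\lambda\,\eta_Nf\big\}-\lambda\Psi(\eta_N)\Big)\Big]\le1.$$

Equality holds for a single function with values in $\{-1,0,1\}$. Centering each function by a log-Laplace transform follows Catoni (2007).

**Proof:** Let $\mathcal F$ be finite. We increase the Laplace parameter and the intensity on $\Xi_+$ together. For $0\le\tau\le\lambda$, let $\nu_\tau$ be the measure equal to $\theta e^{\tau-\lambda}P$ on $\Xi_+$ and to $\theta P$ on $\Xi_-$. Define
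$$b_\tau(f)=\theta e^{-\lambda}(e^\tau-1)Pf^+-\theta(e^\tau-1)Pf^-,$$
$$D_\tau(\eta)=\max_f\{b_\tau(f)-\tau\,\eta f\}-\tau\Psi(\eta).$$
Let $G(\tau)=\mathbb E_\tau[e^{D_\tau(\eta)}]$, where under $\mathbb E_\tau$ the configuration $\eta$ is a Poisson process with intensity $\nu_\tau$. Then $G(0)=1$, and we must show that $G(\lambda)\le1$.

Explicitly,
$$G(\tau)=e^{-\nu_\tau(\Xi)}\sum_{k\ge0}\frac1{k!}\int e^{D_\tau(\{z_1,\dots,z_k\})}\,d\nu_\tau^{\otimes k}.$$
On configurations with $k$ points, $D_\tau$ is a maximum of finitely many smooth functions of $\tau$. These functions and their derivatives are $O(1+k)$, uniformly on $[0,\lambda]$. By dominated convergence, $G$ is continuous and has the right derivative
$$G'(\tau)=\mathbb E_\tau\big[D_\tau'e^{D_\tau}\big]+\mathbb E_\tau\big[(\eta(\Xi_+)-\nu_\tau(\Xi_+))\,e^{D_\tau}\big].\tag{7}$$
Here $D'_\tau$ is a right derivative and $\eta(\Xi_+)$ counts the points in $\Xi_+$.

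Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that
$$\mathbb E_\tau\Big[\sum_{z\in\eta}F(\eta-z,z)\Big]=\int\mathbb E_\tau[F(\eta,z)]\,d\nu_\tau(z)$$
for nonnegative or integrable $F$. The second term of (7) therefore equals $-J$, where
$$J=\int_{\Xi_+}\mathbb E_\tau\big[e^{D_\tau(\eta)}-e^{D_\tau(\eta+z)}\big]\,d\nu_\tau(z).$$

We now bound the first term. By (S), the derivative of $b_\tau(f)$ in $\tau$ is the linear functional
$$\beta(f)=\int_{\Xi_+}f\,d\nu_\tau+e^\tau\int_{\Xi_-}f\,d\nu_\tau.$$
Hence $D_\tau'(\eta)$ is at most the left-hand side of (5). Lemma 1 and Mecke's formula give
$$\begin{aligned}\mathbb E_\tau\big[D_\tau'e^{D_\tau}\big]\le{}&\int_{\Xi_+}\mathbb E_\tau\big[g_\eta(z)\big(e^{D_\tau(\eta)}-e^{D_\tau(\eta+z)}\big)\big]\,d\nu_\tau(z)\\&+\int_{\Xi_-}\mathbb E_\tau\big[g_\eta(z)\big(e^{\tau+D_\tau(\eta)}-e^{D_\tau(\eta+z)}\big)\big]\,d\nu_\tau(z).\end{aligned}$$
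Recall that $\Psi$ does not decrease when a point is added.

- For $z\in\Xi_+$, we have $D_\tau(\eta+z)\le D_\tau(\eta)$ and $g_\eta(z)\le1$. So the first integral is at most $J$.
- For $z\in\Xi_-$, we have $D_\tau(\eta+z)\le D_\tau(\eta)+\tau$ and $g_\eta(z)\le0$. So the second integral is nonpositive.

Thus $G'\le0$ on $[0,\lambda)$, and $G(\lambda)\le1$. □

### 3.3 Fixed sample size and bootstrap weights

We need two lemmas, which are proved in the Appendix. For $\lambda>0$, let
$$r(\lambda)=\frac\lambda{1-e^{-\lambda}},\qquad h(\lambda)=r(\lambda)-1-\log r(\lambda),$$
and set $h(0)=0$.

**Lemma 2.** *One has $h''\le1/4$ on $[0,\infty)$. For every $y\ge0$, there is $\lambda_0\ge0$ such that $\lambda_0h'(\lambda_0)-h(\lambda_0)=y$ and $h'(\lambda_0)\le\delta(y)$.*

To the bootstrap weights we associate weights $Z_i^*$ of type (I). In case (E), $Z_i^*=1-N_i$ with $N_i$ i.i.d. Poisson of mean 1. In case (B), $Z_i^*=1-V_i/\mathbb E[V_1]$. Let $\hat R^*(\mathcal F)$ be the corresponding resampling term.

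**Lemma 3.** *In cases (E) and (B), if the functions have values in $[0,1]$, then*
$$\hat R^*(\mathcal F)\le\hat R(\mathcal F)+\kappa/\sqrt n.$$
*In case (E), for functions with values in $[-1,1]$,*
$$\hat R^*(\mathcal F)\le\Big(1+\frac1{2\sqrt n}\Big)\hat R(\mathcal F)+\frac e{2\sqrt n}\sup_{f,f'\in\mathcal F}P_n(f-f').\tag{8}$$

**Proposition 3.** *Let the weights be of type (I), (E) or (B), and let the functions of $\mathcal F$ have values in $[0,1]$. For all $x,\zeta\ge0$,*
$$\mathbb P\Big[\sup_{f\in\mathcal F}(P-P_n)f-\hat R(\mathcal F)\ge\delta\Big(\frac xn\Big)+\sqrt{\frac\zeta{2n}}+\frac{1+\kappa}{\sqrt n}\Big]\le e^{-x-\zeta}.$$

**Proof:** By Lemma 3, we may assume that the weights are of type (I). Put $\Delta=\sup_f(P-P_n)f-\hat R(\mathcal F)$.

Apply Proposition 2 with $\Xi_-=\emptyset$ and $\theta=nr$, where $r=r(\lambda)$. The exponent is nonincreasing in $N$, and it equals $\lambda n\Delta$ for $N=n$. Hence
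$$\mathbb P[N\le n]\;\mathbb E[e^{\lambda n\Delta}]\le1.$$
The gamma representation of the Poisson distribution gives
$$\mathbb P[N\le n]=\int_{nr}^\infty\frac{z^ne^{-z}}{n!}\,dz=\frac{\sqrt n\,(nr)^ne^{-nr}}{n!}\int_0^\infty\Big(1+\frac z{r\sqrt n}\Big)^ne^{-z\sqrt n}\,dz.$$
Set $w=\lambda\sqrt n/2$. We use the inequalities $n!\le e\sqrt n(n/e)^n$, $\log(1+z)\ge z-z^2/2$ and $1-\lambda/2\le1/r\le1$. They yield
$$\mathbb P[N\le n]\ge e^{-1-nh(\lambda)}\int_0^\infty e^{-wz-z^2/2}\,dz\ge\frac{e^{-1-nh(\lambda)}}{w+1/w},$$
where the last step is the classical bound on Mills' ratio (Gordon, 1941). Therefore
$$\mathbb E[e^{\lambda n\Delta}]\le(w+1/w)\,e^{1+nh(\lambda)}.\tag{9}$$

Take $\lambda_0$ from Lemma 2 with $y=x/n$, and set
$$\sigma=\sqrt{2\zeta},\qquad w_0=\lambda_0\sqrt n/2,\qquad\lambda=\lambda_0+(3+2\sigma)/\sqrt n.$$
Then $w=w_0+\sigma+3/2$. Taylor's formula and Lemma 2 give
$$nh(\lambda)\le\lambda n\,\delta(x/n)-x+\tfrac12(\sigma+\tfrac32)^2.$$
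The threshold in the statement is $\delta(x/n)+(\sigma+2)/(2\sqrt n)$. By (9) and Markov's inequality, the probability is at most
$$\Big(w+\frac1w\Big)\exp\Big(1-x+\tfrac12(\sigma+\tfrac32)^2-w(\sigma+2)\Big)\le\Big(\frac{13}6+w_0+\sigma\Big)e^{-7/8-2(w_0+\sigma)}\,e^{-x-\zeta}.$$
The factor in front of $e^{-x-\zeta}$ decreases with $w_0+\sigma$, and $13/6<e^{7/8}$. □

### 3.4 An inequality for excess losses

In her conclusion, Fromont (2007) asks for an improvement of her exponential inequality under margin conditions. These conditions control $\mathbb P[t(X)\ne s(X)]$. For the excess loss $f$ of $t$, this probability is $P|f|=Pf^2$, while $Pf=l(s,t)\ge0$.

**Proposition 4.** *Let the weights be of type (I), and assume (S). Suppose that $Pf\ge0$ and $P|f|\le v$ for all $f\in\mathcal F$. Then for all $x>0$,*
$$\mathbb P\Big[\Big(1-\frac1{\sqrt n}\Big)\sup_{f\in\mathcal F}(P-P_n)f\ge\hat R(\mathcal F)+\sqrt{\frac{2vx}n}+\frac x{3n}\Big]\le2e^{-x}.$$
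*For Efron's weights, the same holds with $\hat R(\mathcal F)$ replaced by the right-hand side of (8).*

**Proof:** Apply Proposition 2 with $\theta=n$. Then $\mathbb P[N\le n]\ge1/2$ (Teicher, 1955) and $\mathbb E[(n-N)^+]\le\sqrt n/2$. Hence $\bar k=\mathbb E[N\mid N\le n]$ lies in $[n-\sqrt n,\,n]$.

Conditionally on $N\le n$, we may realize $\eta_N$ as a uniformly chosen subsample of $\eta_n$ of size $N$. Then $\Psi(\eta_N)\le n\hat R(\mathcal F)$, and $\eta_Nf$ has conditional mean $\bar kP_nf$ given $\xi$. With $\phi(\lambda)=e^\lambda-1-\lambda$, we also have
$$n(1-e^{-\lambda})Pf^+-n(e^\lambda-1)Pf^-\ge n\lambda Pf-n\phi(\lambda)P|f|\ge\bar k\lambda Pf-nv\phi(\lambda).$$
Jensen's inequality, applied conditionally on $\xi$, gives
$$\mathbb E\Big[\exp\Big(\lambda\bar k\sup_f(P-P_n)f-\lambda n\hat R(\mathcal F)\Big)\Big]\le2e^{nv\phi(\lambda)}.$$
For $0<\lambda<3$, one has $\phi(\lambda)\le\lambda^2/(2-2\lambda/3)$. Chernoff's method then shows that
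$$\mathbb P\Big[\bar k\sup_f(P-P_n)f\ge n\hat R(\mathcal F)+\sqrt{2nvx}+x/3\Big]\le2e^{-x}.$$
The threshold is positive, so $\bar k$ may be replaced by $n-\sqrt n$. For Efron's weights, apply this result to $Z^*$ and use (8). □

**Comment:** The deviation terms are those of Bernstein's inequality for one function. When $\hat R(\mathcal F)=v=x/n$, the resulting bound is less than $2.75\,v/(1-n^{-1/2})$. At the same confidence level, (3) with $b=2$ gives more than $15\,v$.

## 4 Proofs of Theorems 1 and 2

### 4.1 A change of measure

The lower bounds follow the strong converse argument of channel coding (Wolfowitz, 1957). Let $\bar B$ be the mean of $n$ i.i.d. Bernoulli variables, and write $\mathbb P_q$ for their joint law when the parameter is $q$.

**Lemma 4.** *Let $0\le u\le p\le1$ satisfy $n\,\mathrm{kl}(u,p)\le x$.*

*(i) Let $\zeta>0$ be such that $u'=u+\sqrt{\zeta/(2n)}<p$. Then $\mathbb P_{u'}[\bar B<u]\le e^{-\zeta}$, and $d\mathbb P_{u'}/d\mathbb P_p\le e^{x-\zeta}$ on $\{\bar B\ge u\}$.*

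*(ii) One has $\mathbb P_p[\bar B\le u+2/\sqrt n]\ge\frac34e^{-x}$.*

**Proof:** The first bound in (i) is Hoeffding's inequality. For the second, note that $0<u'<p<1$. The log-likelihood ratio is $n\,\mathrm{kl}(\bar B,p)-n\,\mathrm{kl}(\bar B,u')$, a decreasing affine function of $\bar B$. At $\bar B=u$, it is at most $x-\zeta$ by Pinsker's inequality.

For (ii), Chebyshev's inequality gives $\mathbb P_q[|\bar B-q|<1/\sqrt n]\ge3/4$ for every $q$. If $p\le u+1/\sqrt n$, take $q=p$. Otherwise take $q=u+1/\sqrt n$ and apply (i) with $\zeta=2$. □

### 4.2 Proof of Theorem 1

In (a) and (b), let $(u,p)$ attain the maximum defining $\delta(x/n)$.

• *Part (a)*

Put $d=p-u-a-3/\sqrt n$. If $d\le0$, any law under which all the $t_m$ have the same error will do.

Otherwise, let $Y=0$ and let the coordinates of $X$ be independent Bernoulli variables. Coordinate 0 has parameter $p-d$, and the others have parameter $p$. By Lemma 4(ii) and independence,
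$$\mathbb P\Big[\min_{m\ge1}\gamma_n(t_m)\le u+\frac2{\sqrt n}\Big]\ge1-\Big(1-\frac34e^{-x}\Big)^M\ge1-e^{-3/4}>\frac12.$$
Independently of this event, with probability at least $3/4$,
$$\gamma_n(t_0)>p-d-\frac1{\sqrt n}=u+a+\frac2{\sqrt n}.$$
When both events occur, $\hat m\ne0$, so $l(s,\tilde s)=l(s,t_0)+d$. In every case $l(s,\tilde s)\ge l(s,t_0)$. This proves (a).

• *Part (b)*

The claim is trivial unless $u'=u+\sqrt{\zeta/(2n)}<p$. Under $P^0$, let $Y=0$ and let all coordinates be independent Bernoulli variables with parameter $p$. For $1\le m\le M$, obtain $P^m$ by changing the parameter of coordinate $m$ to $u'$.

Let $\pi_1,\dots,\pi_M$ be nonnegative statistics with sum at most 1. Lemma 4(i), applied with $\bar B=\gamma_n(t_m)$, gives
$$\frac1M\sum_{m=1}^M\mathbb E_{P^m}[\pi_m]\le e^{-\zeta}+\frac{e^{x-\zeta}}M\sum_{m=1}^M\mathbb E_{P^0}[\pi_m]\le2e^{-\zeta}.\tag{10}$$
Take $\pi_m=\mathbb I_{\hat m=m}$. For some $m$, the event $\{\hat m\ne m\}$ has probability at least $1-2e^{-\zeta}$ under $P^m$. On this event, the error of $t_{\hat m}$ exceeds that of $t_m$ by $p-u'$, as required.

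• *Part (c)*

Now take $p=1/2$ and $u=1/2-\varepsilon$, where $\varepsilon^2=x/(2(n+x))\le1/4$. Then
$$\mathrm{kl}(u,p)=\sum_{k\ge1}\frac{(2\varepsilon)^{2k}}{2k(2k-1)}\le2\varepsilon^2+4\varepsilon^4\le\frac xn.$$
We may again assume that $u'=u+\sqrt{\zeta/(2n)}<1/2$.

Let $X$ be uniform. Under $P^0$, let $Y$ be an independent fair coin. Under $P^m$, let $Y$ be $t_m(X)$ flipped independently with probability $u'$, so that $s=t_m$. The likelihood ratio is the same function of $\gamma_n(t_m)$ as in Lemma 4, so (10) still holds.

Let $c_m$ be the average of $(-1)^{\hat s+t_m}$ over $\mathcal X$. Under $P^m$,
$$l(s,\hat s)=(1/2-u')(1-c_m).$$
The functions $(-1)^{t_m}$ are orthonormal, so $\sum_mc_m^2\le1$. Applying (10) with $\pi_m=c_m^2$ gives an index $m$ with $\mathbb E_{P^m}[c_m]\le\sqrt2e^{-\zeta/2}$. This proves (c). □

### 4.3 Proof of Theorem 2

We follow Fromont's (2007) argument, with Proposition 3 in place of her inequalities. Let $f_t$ be the classification loss of $t$, and set
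$$T=\sup_{m'}\Big\{\sup_{t\in S_{m'}}(P-P_n)f_t-\mathrm{pen}(m')\Big\}.$$
By (4), for every $m$ and $t\in S_m$,
$$l(s,\tilde s)\le l(s,t)+(P_n-P)f_t+\mathrm{pen}(m)+T+\rho_n.\tag{11}$$
Proposition 3 with $x=x_{m'}$ and a union bound give
$$\mathbb P\Big[T>\frac{1+\kappa}{\sqrt n}+\sqrt{\frac\zeta{2n}}\Big]\le\Sigma e^{-\zeta}.$$
Together with Hoeffding's inequality for $(P_n-P)f_t$, this proves the second assertion. Integrating the same bound gives
$$\mathbb E[T^+]\le\frac{1+\kappa}{\sqrt n}+\Sigma\int_0^\infty e^{-2nz^2}\,dz=\frac{1+\kappa}{\sqrt n}+\frac\Sigma2\sqrt{\frac\pi{2n}}.$$
The first assertion follows by taking expectations in (11), and then the infimum over $m$ and $t$. □

## 5 Conclusion

For the three families of weights considered, the minimal deviation term is $\delta(x_m/n)$ up to $O(n^{-1/2})$. To this order, estimating the complexity of a model from the data adds nothing to the deviation term. The comparison between Rademacher and bootstrap penalties therefore rests on the size of $\hat R_m$ alone.

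Three questions remain. We do not know whether the term $(1+\kappa)/\sqrt n$ can be removed from Proposition 3, although it does not affect the choice of model. Our proof compares bootstrap weights with independent ones, so it does not cover all exchangeable schemes; leave-one-out is an example. Finally, Proposition 4 concerns classes localized by means of $P$, and we have not derived a margin-adaptive selection procedure from it.

## Appendix: Proofs of Lemmas 2 and 3

**Proof of Lemma 2**

Put $q=\lambda/2$ and $L(q)=\coth q-1/q$. Since $r=qe^q/\sinh q$,
$$h(2q)=qL(q)+\log\frac{\sinh q}q,\qquad4h''(2q)=3L'(q)+qL''(q).$$
The function $\sinh q\,(\cosh q)^{-1/3}$ vanishes at 0 and has derivative
$$\tfrac23(\cosh q)^{2/3}+\tfrac13(\cosh q)^{-4/3}\ge1,$$
by the arithmetic-geometric mean inequality. This gives Lazarević's inequality $\sinh^3q\ge q^3\cosh q$, and hence
$$L''(q)=\frac{2\cosh q}{\sinh^3q}-\frac2{q^3}\le0.$$
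It follows that $L'\le L'(0)=1/3$, so $h''\le1/4$.

For $y=0$, take $\lambda_0=0$, noting that $h'(0)=0$. For $\lambda>0$, the function
$$p\mapsto\lambda p+\log(1-p+pe^{-\lambda})$$
has its maximum at $p_\lambda=(1+L(q))/2\in(0,1)$. At this point $1-p_\lambda+p_\lambda e^{-\lambda}=1/r$, and the maximum equals $h(\lambda)$. Set $u_\lambda=rp_\lambda e^{-\lambda}\in(0,p_\lambda)$. Differentiating at the maximizer, and then computing the divergence, we get
$$h'(\lambda)=p_\lambda-u_\lambda,\qquad\mathrm{kl}(u_\lambda,p_\lambda)=\log r-\lambda u_\lambda=\lambda h'(\lambda)-h(\lambda).$$
The last quantity is continuous in $\lambda$. It tends to 0 as $\lambda\to0$ and to infinity as $\lambda\to\infty$. It therefore equals $y$ at some $\lambda_0$, and then $h'(\lambda_0)\le\delta(y)$ by the definition of $\delta$. □

**Proof of Lemma 3**

We use the couplings of Fromont (2007, Section 5.3).

- In case (E), draw i.i.d. uniform indices $I_1,I_2,\dots$ and an independent Poisson variable $N$ of mean $n$. Let $W_{n,i}$ and $N_i$ count the occurrences of $i$ among the first $n$ and the first $N$ draws. Then $\sum_i|Z_i-Z_i^*|=|N-n|$.
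- In case (B), normalize so that $\mathbb E[V_1]=1$. Then $\sum_i|Z_i-Z_i^*|=n|\overline{V_n}-1|$.

Let $\mu^*=\mathbb E[(Z_1^*)^+]$. In both cases, $d=\mathbb E|Z_1-Z_1^*|$ satisfies $d\le\kappa\mu^*/\sqrt n$.

Since $Z_i-Z_i^*$ is centered, its positive and negative parts each have mean $d/2$. For functions with values in $[0,1]$, it follows that
$$\mu^*\hat R^*\le\mu\hat R+d/2,\qquad\mu\le\mu^*+d/2.$$
As $0\le\hat R\le1$, we obtain $\hat R^*\le\hat R+d/\mu^*$, which is the first claim.

For (8), let
$$A_k=\mathbb E\Big[\sup_f\sum_{j\le k}\big(P_nf-f(\xi_{I_j})\big)\,\Big|\,\xi\Big].$$
By Jensen's inequality, $A_k$ is nondecreasing and $A_k/k$ is nonincreasing. Thus $A_k\le A_n\max(1,k/n)$. Moreover,
$$\sum_iZ_i^*f(\xi_i)=\sum_{j\le N}\big(P_nf-f(\xi_{I_j})\big)+(n-N)P_nf.$$
Since $\mathbb E[(N-n)^+]=\mathbb E[(n-N)^+]\le\sqrt n/2$, we get
$$n\mu^*\hat R^*\le\Big(1+\frac1{2\sqrt n}\Big)A_n+\frac{\sqrt n}2\sup_{f,f'}P_n(f-f').$$
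Finally, $A_n=n\mu\hat R$ and $\mu=(1-1/n)^n\le e^{-1}=\mu^*$. This gives (8). □
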